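# How Many Derivatives Replace Bellman Completeness? Exact Sample Exponents for Off-Policy Policy Gradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted methods for off-policy policy gradient (PG) estimation represent both $Q$ and $\nabla_\theta Q$ in one linear class, and their guarantees further require that class to be Bellman complete. In this paper, we ask what the derivatives are worth without completeness. Suppose that $Q$ and its first $k$ derivatives with respect to the policy are linear at the target policy. The data are trajectories of length $H$ from an unknown behavior policy with concentrability coefficient $C$. For $j\le k$, we show that the number of trajectories needed to estimate the $j$th derivative of the value grows with $C$ at exactly the exponent $\lceil (H-j)/(k+1-j)\rceil$. For $j>k$, no sample size independent of the state space suffices. In particular, the gradient has exponent $H-1$ when only $Q$ and $\nabla_\theta Q$ are linear, and polynomial sample complexity is possible if and only if $k=\Omega(H)$. The upper bound is attained by a reweighting algorithm that we call Capped Balancing Iteration. The lower bound uses two actions and twelve features.

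## 1 Introduction

Estimating a policy gradient from logged trajectories is a basic step in offline reinforcement learning (RL). When the behavior policy is unknown and the state space is large, the estimate has to rely on function approximation. The double Fitted PG (FPG) algorithm of Ni et al. [1] does so by regressing $Q$ and $\nabla_\theta Q$ onto the same features. Its analysis makes two assumptions. One is that the gradient of $Q$ is representable. The other is Bellman completeness, which turns out to imply the first.

In this work, we keep the first assumption and drop the second. A representable gradient is a real constraint on the dynamics, since it describes how $Q$ responds to every small change of the policy. Is it enough for efficient estimation? If not, would a representable Hessian be enough, or ten derivatives? We say that the features are *realizable to order $k$* if the first $k$ derivatives are representable. Order $0$ is realizability of the target's $Q$ function, where evaluation is exponentially hard [6]. Order $H-1$ is realizability for all policies, where it is tractable [9, 11]. To our knowledge, the orders in between have not been studied.

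We determine the exponent of $C$ at every order. For $j\le k$, put

$$n=k+1-j,\qquad J=\Big\lceil \frac{H-j}{n}\Big\rceil. \tag{1}$$

We estimate the $j$th derivative of the value to accuracy $\varepsilon$ from $\tilde O(C^J d^3H^{5+2j}G^{2j}/\varepsilon^2)$ trajectories, where $d$ is the feature dimension and $G$ bounds the derivatives of the policy. We also prove that $\frac18\big(C/(256H^2)\big)^J$ trajectories do not suffice for constant accuracy. Thus distribution shift costs one factor of $C$ every $n$ steps. Each derivative that is assumed lengthens this interval by one step, and each derivative that is estimated shortens it by one. For the gradient with $H=100$, orders $k=1,2,10,50,99$ give exponents $99,50,10,2,1$. Table 1 places these results among earlier ones.

## 2 Problem Definitions

**Markov Decision Process.** We consider an MDP $(\mathcal S,\mathcal A,p,r,\xi,H)$ with finite but arbitrarily large $\mathcal S$ and $\mathcal A$, transition kernels $p_h$, and initial distribution $\xi$. Rewards lie in $[0,1]$ and may be random. Policies $\pi=(\pi_h)_{h\in[H]}$ are Markov. We write $Q_h^\pi$ and $V_h^\pi$ for the value functions, $v^\pi$ for the expected return, and $\mu_h^\pi$ for the law of $(s_h,a_h)$.

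**Off-Policy Estimation of Derivatives.** The dataset consists of $K$ independent trajectories $(s_h^i,a_h^i,r_h^i)_{h\in[H]}$, $i\in[K]$, generated by an unknown policy $\bar\pi$. We are given a target policy $\pi$ and a smooth curve of policies $\pi_\tau$ with $\pi_0=\pi$. For a fixed $0\le j<H$, the goal is to estimate

$$v^{(j)}=\frac{d^j}{d\tau^j}\,v^{\pi_\tau}\Big|_{\tau=0}.$$

We suppose that $\sum_a|\partial_\tau^l\pi_{\tau,h}(a|s)|\le G^l$ at $\tau=0$ for all $h$, $s$ and $1\le l\le j$. The case $j=0$ is policy evaluation. For $j=1$ and $\pi_\tau=\pi_{\theta+\tau t}$, the estimand is $\langle t,\nabla_\theta v_\theta\rangle$, and the condition holds whenever $|\langle t,\nabla_\theta\log\pi_\theta\rangle|\le G$.

**Notations.** Let $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ be a known feature map and $\mathcal F=\{\phi^\top z:z\in\mathbb R^d\}$. As in [1], we take $\mathbf 1\in\mathcal F$. We abbreviate $x_h^i=(s_h^i,a_h^i)$ and $\bar\mu_h=\mu_h^{\bar\pi}$. For a function $f$ used at step $h$, let $f(s,\pi)=\sum_a\pi_h(a|s)f(s,a)$ and $\bar f(s)=\max_a f(s,a)$.

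| Result | Representation | Estimand | Trajectories |
|---|---|---|---|
| FPG [1] | Bellman completeness | gradient | polynomial, under feature coverage |
| Jia et al. [6] | order $0$ | value | exponential lower bound |
| Tkachuk et al. [9] | order $H-1$ | value | $\tilde O(C^5H^7d^3/\varepsilon^2)$, with $\bar\pi$ known |
| Zhao and Qin [11] | order $H-1$, or a relaxation | value | $\tilde O(CH^6d/\varepsilon^2)$, under target coverage |
| **This paper** | **any order $k$** | **$j$th derivative** | $\tilde O(C^Jd^3H^{5+2j}G^{2j}/\varepsilon^2)$ and $\Omega\big((C/256H^2)^J\big)$ |

**Table 1: Comparison of off-policy estimation results.** The exponent $J$ is defined in (1).

## 3 Related Work

Guarantees for off-policy PG estimation usually rest on a strong representation condition. Kallus and Uehara [2] assume accurate estimates of density ratios, $Q$ functions and their gradients. Ni et al. [1] assume completeness, extending the analysis of fitted evaluation in [3]. Without completeness, the error of linear estimators is governed by a coverage coefficient of the projected dynamics [13], which can be exponentially large.

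A closely related line of work proves hardness under realizability. Wang et al. [4] do so under feature coverage. Foster et al. [5] do so under concentrability, and Jia et al. [6] extend this to trajectory data. We take from [5, 6] the device of hiding a partition inside a large set of states that share their features. We add a construction that keeps the hidden states equivalent through a prescribed number of derivatives.

Another line of work assumes realizability for all policies. Weisz et al. [7] observed that states where the action does not matter can be skipped, and that transitions into the remaining states are linear. Our Lemma A.1 is a finite-order version of that observation. Tkachuk et al. [8, 9] applied skipping to logged trajectories, and Zheng [10] made policy optimization in this setting computationally efficient. Zhao and Qin [11] evaluate a policy with unknown $\bar\pi$ under target coverage alone. At order $H-1$, their result is better than ours in its coverage condition and its dependence on $d$. Their relaxed assumption still involves policies that deviate from the target at every step, so it does not cover lower orders.

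Finally, our estimator chooses weights by forward moment matching, and the martingale analysis of such weights is that of Li and Jiang [12]. Their bound depends on the size of the learned weights. Our task is to control that size, which we do using sample compression [15]. Expansions of the value in powers of a policy difference appear in [14].

## 4 Assumptions

Suppose that $\pi$ gives positive probability to every action. Write $\pi=\pi_\theta$ as a softmax policy with one logit for each triple $(h,s,a)$.

**Assumption 4.1 (Realizability to Order $k$).** For every $h$, the function $Q_h^{\pi_\theta}$ and all its partial derivatives in $\theta$ of order at most $k$, evaluated at the target, belong to $\mathcal F$.

By the chain rule, the same then holds for every smooth parameterization passing through $\pi$. For $k=1$, this is Assumption 4.2 of [1] together with realizability of $Q$, imposed at a single policy. The condition also has a form that involves no derivatives.

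**Proposition 4.2.** Assumption 4.1 holds if and only if $Q_h^{\pi'}\in\mathcal F$ for every $h$ and every policy $\pi'$ that differs from $\pi$ at no more than $k$ time steps.

Our upper bound uses only this form, so under it the bound also applies to targets without full support. Since $Q_h^{\pi'}$ does not depend on $\pi_1'$, order $H-1$ is all-policy realizability. For coverage we use the same condition as [8, 9, 10].

**Assumption 4.3 (Concentrability).** For every policy $\pi'$ and every $h$, we have $\mu_h^{\pi'}\le C\bar\mu_h$ pointwise.

The estimator knows $k$ and $C$.

## 5 Algorithm

In this section, we describe Capped Balancing Iteration (CBI). Throughout, $j\le k$, and $n$ and $J$ are given by (1).

### 5.1 Derivatives as Differences of Nearby Values

The value is linear in each $\pi_h$ separately. A derivative is therefore exactly equal to a finite difference.

**Proposition 5.1.** There are at most $(2H)^j$ policies $\pi^\alpha$, each differing from $\pi$ at no more than $j$ steps, and coefficients with $\sum_\alpha|c_\alpha|\le(GH)^j$, such that $v^{(j)}=\sum_\alpha c_\alpha v^{\pi^\alpha}$. The policies and coefficients depend only on the curve $\pi_\tau$.

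Our estimator is $\hat v^{(j)}=\sum_\alpha c_\alpha\hat v^{\pi^\alpha}$. It remains to evaluate one policy $\pi'=\pi^\alpha$.

### 5.2 Capped Balancing Iteration

CBI gives trajectory $i$ a weight $W_h^i$ at step $h$. The weights are bounded by caps that rise once every $n$ steps:

$$B_h=\big((1+1/H)^2C\big)^{\lceil\min\{h,\,H-j\}/n\rceil},\qquad 0\le h\le H.$$

Let $B=B_H$, so that $B\le 8C^J$. For a confidence level $\delta\in(0,1)$, set

$$\Gamma=2d\log(3K)+\log\frac{5H(2H)^j}{\delta},\qquad \eta=5\sqrt{HB\Gamma/K}.$$

To *balance* a set $I\subseteq[K]$ is to reweight its logged actions so that their features match those of $\pi'$. We allow some mass to be discarded first, and define $\mathrm{loss}_h(I)$ as the value of the linear program

$$\min_{u,w}\ \frac1K\sum_{i\in I}(W_{h-1}^i-u_i)\quad\text{s.t.}\quad \sum_{i\in I}w_i\,\phi(x_h^i)=\sum_{i\in I}u_i\,\phi(s_h^i,\pi'),\quad 0\le u_i\le W_{h-1}^i,\quad 0\le w_i\le B_h. \tag{2}$$

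The program is always feasible, since we may take $u=w=0$.

Let $\Delta(s)=\mathrm{span}\{\phi(s,a)-\phi(s,a'):a,a'\in\mathcal A\}$. A *flat* at step $h$ is a set $\{i:\Delta(s_h^i)\subseteq\mathcal V\}$, where $\mathcal V$ is a subspace of $\mathbb R^d$. The set $[K]$ is a flat, and intersections of flats are flats.

**Algorithm 1: Capped Balancing Iteration**

1. **Input:** dataset, policy $\pi'$, caps $B_h$, tolerance $\eta$.
2. **Initialize** $W_0^i=1$ for all $i$.
3. **For** $h=1,\dots,H$:
   - Set $Z=[K]$.
   - **While** some flat $Z'\subsetneq Z$ has $\mathrm{loss}_h(Z\setminus Z')\le\eta$: solve (2) for $I=Z\setminus Z'$, set $W_h^i=w_i$ for $i\in I$, and replace $Z$ by $Z'$.
   - Set $W_h^i=W_{h-1}^i$ for $i\in Z$.
4. **Return** $\hat v^{\pi'}=\frac1K\sum_{h=1}^H\sum_{i=1}^KW_h^ir_h^i$.

Ties are broken by a fixed rule. The weights $W_h$ therefore depend only on the states and actions up to step $h$.

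Trajectories left in $Z$ simply continue with the behavior policy. This causes no bias if $Q_h^{\pi'}(s_h^i,\cdot)$ is constant, and the trajectories with this property form an unknown flat $Z_h^*$. We prove that $Z\setminus Z_h^*$ can always be balanced, so the loop cannot stop before $Z\subseteq Z_h^*$. The exact equality in (2) is important. Discarding mass never makes later steps harder to balance, whereas errors from approximate matching could compound.

**Runtime Complexity.** There are at most $(K+1)^d$ flats at each step, and the loop runs at most $d$ times. The number of linear programs is thus polynomial in $K$ for fixed $d$.

## 6 Main Results

In this section we determine the exponent of $C$ in the sample complexity. All proofs are in the appendices.

### 6.1 Finite-Sample Error Bound

**Theorem 6.1 (Finite Sample Guarantee).** Let Assumptions 4.1 and 4.3 hold with $j\le k$. If $K\ge8C^JH\Gamma$, then with probability at least $1-\delta$,

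$$|\hat v^{(j)}-v^{(j)}|\le17\,d\,H^{5/2}(GH)^j\sqrt{\frac{C^J\,\Gamma}{K}}.$$

The bound involves neither the numbers of states and actions nor any norm or eigenvalue of the features. For a policy with $m$ parameters, replacing $\delta$ by $\delta/m$ controls all coordinates of the gradient at once.

### 6.2 Matching Lower Bound

**Theorem 6.2 (Minimax Lower Bound).** Let $j\le k$ and $C\ge2048H^2$. There is a family of instances with two actions, $d=12$ and $G=1$ that satisfy Assumptions 4.1 and 4.3 and have the following property. Every estimator that uses

$$K\le\frac18\Big(\frac{C}{256H^2}\Big)^{J}$$

trajectories has error at least $1/4$ with probability at least $1/3$ on some instance. The instances share the same features, initial distribution and curve $\pi_\tau$, and the target has full support.

The construction contains two kinds of states with identical features. The behavior policy can tell them apart, but the estimator cannot. The difference between their values is a product of $n$ factors, one for each of $n$ consecutive steps, and each factor vanishes at the target policy. This is why low-order derivatives do not detect the difference.

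Let $K^*(C)$ be the least sample size at which some estimator has error at most $1/10$ with probability at least $3/4$ on every instance with the given $H,k,j,C$ and with $d=12$, $G=1$. The two theorems give the following.

**Corollary 6.3 (Exact Exponent).** For $j\le k$,

$$\lim_{C\to\infty}\frac{\log K^*(C)}{\log C}=\Big\lceil\frac{H-j}{k+1-j}\Big\rceil.$$

For fixed $j$ and an order $k=k(H)\ge j$, the sample complexity is polynomial in $(C,H)$ if and only if $k=\Omega(H)$.

**The case of $Q$ and $\nabla_\theta Q$.** Take $j=k=1$. In the hard instances, every $\pi_\tau$ differs from $\pi$ at a single step. Hence $Q^{\pi_\tau}$ and all its $\tau$-derivatives are linear for every $\tau$, and yet the exponent is $H-1$. So under concentrability, gradient realizability cannot replace completeness, even if it holds on the whole parameter space. The example also shows why Assumption 4.1 concerns all policy directions: within a one-parameter family, even infinitely many representable derivatives need not help.

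### 6.3 Uniform Targets and Derivatives beyond Order $k$

The target in Theorem 6.2 gives some actions a very small probability. Hardness persists when all logits are zero.

**Theorem 6.4 (Uniform Target).** Theorem 6.2 holds with the uniform target policy if $J$ is replaced by

$$J'=\Big\lfloor\sqrt{\frac{H-j}{n\lceil\log_2C\rceil}}\Big\rfloor,$$

provided that $J'\ge1$.

With $C=2048H^3$ and fixed $j$, this bound is superpolynomial whenever $k=o(H/\log H)$.

Lastly, the restriction $j\le k$ is necessary. The reason is the familiar loss of identifiability under confounding (see, e.g., [16]).

**Proposition 6.5.** Let $k<j<H$. For every $K$, there is a family of instances satisfying Assumptions 4.1 and 4.3 with $C=4$, $d=12$, $G=1$ and a uniform target, such that every estimator has error at least $1/6$ with probability at least $1/3$ on some instance.

In particular, realizability of $Q$ alone allows the value to be estimated, with exponent $H$, but not the gradient.

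## 7 Conclusion

We determined how much each representable derivative of $Q$ contributes to off-policy estimation. With $k$ derivatives, the policy gradient has sample exponent $\lceil(H-1)/k\rceil$, so a constant fraction of all $H-1$ orders is needed to replace Bellman completeness. Our bounds agree in the exponent but differ by a factor of order $H^2$ in its base. We have not determined the exact exponent for uniform targets. Other open directions are approximate realizability, running time polynomial in $d$, and known behavior policies, to which our lower bounds do not apply.

## A Technical Lemmas

In Lemmas A.1–A.3 and in Appendix B.1, $\pi'$ is a fixed policy that differs from $\pi$ at no more than $j\le k$ steps. By Proposition 4.2, $Q_t^{\pi'}\in\mathcal F$. Define

$$N_t=\{s:Q_t^{\pi'}(s,\cdot)\text{ is not constant}\},\qquad t^-=\max\big\{0,\ \min\{t,H-j\}-n\big\}.$$

The definition of the caps gives

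$$B_t=(1+1/H)^2\,C\,B_{t^-}. \tag{3}$$

**Lemma A.1.** Let $t^-<h<t$ and $s\in N_t$. For every policy $\pi''$, the function $x\mapsto\mathbb P^{\pi''}(s_t=s\mid(s_h,a_h)=x)$ belongs to $\mathcal F$.

*Proof.* Choose actions $a,a'$ with $Q_t^{\pi'}(s,a)\ne Q_t^{\pi'}(s,a')$. Consider the policy that follows $\pi$ through step $h$, follows $\pi''$ at steps $h+1,\dots,t-1$, and follows $\pi'$ from step $t$ on. Modify it in two ways, by playing $a$ or by playing $a'$ in state $s$ at step $t$.

Each of the two policies differs from $\pi$ at no more than $t-h+\min\{j,H-t\}$ steps. This number is at most $k$, because

$$h\ge\min\{t,H-j\}-n+1=t-k+\min\{j,H-t\}.$$

Both $Q_h$ functions therefore lie in $\mathcal F$. Their difference is the stated probability times the nonzero constant $Q_t^{\pi'}(s,a)-Q_t^{\pi'}(s,a')$. ∎

**Lemma A.2.** On every dataset, $0\le W_h^i\le B_h$. Let $Z_h$ be the final set $Z$ at step $h$. There are numbers $u_i\in[0,W_{h-1}^i]$ with $\sum_{i\notin Z_h}(W_{h-1}^i-u_i)\le d\eta K$ such that, for all $f\in\mathcal F$,

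$$\sum_iW_h^if(x_h^i)=\sum_{i\in Z_h}W_{h-1}^if(x_h^i)+\sum_{i\notin Z_h}u_if(s_h^i,\pi'). \tag{4}$$

In particular, $\sum_iW_h^i\le K$, and every nonnegative $f\in\mathcal F$ satisfies

$$\sum_iW_h^if(x_h^i)\le\sum_iW_{h-1}^i\bar f(s_h^i). \tag{5}$$

*Proof.* The bound on the weights holds because the caps are nondecreasing. A flat $Z$ is determined by the subspace $\mathcal V(Z)=\sum_{i\in Z}\Delta(s_h^i)$, since $Z=\{i:\Delta(s_h^i)\subseteq\mathcal V(Z)\}$. The dimension of $\mathcal V(Z)$ therefore drops in every round, and there are at most $d$ rounds. Each round discards mass at most $\eta K$. Adding the equality constraints of the rounds gives (4), which implies (5). Taking $f=\mathbf 1$ in (5) bounds the total weight. ∎

**Lemma A.3.** For every $I\subseteq[K]$,

$$K\,\mathrm{loss}_t(I)=\max_{z\in\mathbb R^d}\sum_{i\in I}\Big[W_{t-1}^i\min\{1,\phi(s_t^i,\pi')^\top z\}-B_t\max\{0,\phi(x_t^i)^\top z\}\Big].$$

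Some maximizer is the minimum-norm solution of at most $d$ equations, each of the form $\phi(s_t^i,\pi')^\top z=1$ or $\phi(x_t^i)^\top z=0$.

*Proof.* Attach a multiplier $z$ to the equality constraint in (2) and minimize over the two boxes. Linear programming duality gives the formula and shows that the maximum is attained.

We may restrict $z$ to the span of the vectors appearing in the formula. Within this span, the listed hyperplanes cut space into polyhedra that contain no line. The objective is affine on each of them, so the maximum is attained at a vertex. A vertex solves at most $d$ of the equations, and it lies in the span of their normals. It is therefore their minimum-norm solution. ∎

We use two standard concentration bounds.

**Lemma A.4.**

(a) Suppose that finitely many martingale differences lie in predictable intervals whose squared lengths sum to at most a constant $\varsigma$. Then their sum exceeds $\sqrt{\varsigma\Gamma/2}$ with probability at most $e^{-\Gamma}$.

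(b) Let $S$ be a sum of independent $[0,1]$-valued variables. Each of the inequalities

$$S\le(1+1/H)\,\mathbb ES+H\Gamma,\qquad \mathbb ES\le(1+1/H)(S+H\Gamma)$$

fails with probability at most $e^{-\Gamma}$.

*Proof.* Part (a) is the Azuma–Hoeffding inequality. For (b), apply Markov's inequality to $\mathbb Ee^{\pm\lambda S}\le\exp\big((e^{\pm\lambda}-1)\mathbb ES\big)$ with $\lambda=1/H$. Then use $e^\lambda-1\le\lambda(1+\lambda)$ and $1-e^{-\lambda}\ge\lambda/(1+\lambda)$. ∎

**Lemma A.5.** Let $x_1,\dots,x_K$ be independent and uniform on $[X]$, and let $\mathcal X\subseteq[X]$ be an independent uniform subset of size $qX$. Replacing the indicators $1\{x_i\in\mathcal X\}$ by independent Bernoulli$(q)$ variables changes their joint law with $(x_i)$ by at most $K^2/X$ in total variation.

*Proof.* Generate the Bernoulli variables by making $K$ further uniform draws and testing membership in a fixed set of size $qX$. Conditional on there being no repetition in either list of draws, this law equals the original law conditional on no repetition. Each list has a repetition with probability at most $K^2/(2X)$. ∎

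## B Proofs of Main Theorems

### B.1 Proof of Theorem 6.1

Write $Q_t^{\pi'}=\phi^\top z_t$ and $Z_t^*=\{i:s_t^i\notin N_t\}$. This set is a flat, with $\mathcal V=z_t^\perp$. The hypothesis on $K$ gives $K\ge HB\Gamma$.

**Lemma B.1.** With probability at least $1-3H(3K)^{2d}e^{-\Gamma}$, we have $\mathrm{loss}_t(Z\setminus Z_t^*)\le\eta$ for every $t$ and every flat $Z$ at step $t$.

*Proof.* **Reduction to finitely many test functions.** Fix $t$ and a nonempty flat $Z$. Let $z$ be the maximizer in Lemma A.3 for $I=Z\setminus Z_t^*$, and define

$$\psi(s,a)=1\{s\in N_t,\ \Delta(s)\subseteq\mathcal V(Z)\}\cdot\min\big\{1,\max\{0,\phi(s,a)^\top z\}\big\}.$$

The indicator equals one at $s_t^i$ exactly when $i\in I$. For such $i$,

$$\min\{1,\phi(s_t^i,\pi')^\top z\}\le\bar\psi(s_t^i),\qquad \max\{0,\phi(x_t^i)^\top z\}\ge\psi(x_t^i).$$

Therefore

$$K\,\mathrm{loss}_t(I)\le\sum_{i=1}^KW_{t-1}^i\bar\psi(s_t^i)-B_t\sum_{i=1}^K\psi(x_t^i). \tag{6}$$

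The subspace $\mathcal V(Z)$ is generated by at most $d$ sample states, and $z$ is specified by at most $d$ equations. Call the list of these indices and equation types a *description*. There are at most $K^d(2K+1)^d\le(3K)^{2d}$ descriptions. Each one defines a function $\psi$, where we set $z=0$ if its equations are inconsistent.

Fix a description, and let $R$ be the set of at most $2d$ indices that it mentions. Condition on the entire trajectories indexed by $R$. Then $\psi$ is deterministic, and the remaining trajectories are still i.i.d. We bound the right side of (6) under this conditioning.

**Moving back to step $t^-$.** Put $g_t=\psi$. For $t^-<h<t$, put

$$g_h(x)=\mathbb E[\bar g_{h+1}(s_{h+1})\mid(s_h,a_h)=x].$$

These functions take values in $[0,1]$. Let $\pi''$ follow $\bar\pi$ through step $t^-$ and be greedy for $g_h$ at steps $t^-+1,\dots,t$. For $t^-<h<t$,

$$g_h(x)=\sum_{s\in N_t}\bar\psi(s)\,\mathbb P^{\pi''}(s_t=s\mid(s_h,a_h)=x),$$

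so $g_h\in\mathcal F$ by Lemma A.1. Applying (5) at each of these steps gives

$$\sum_iW_{t-1}^i\bar\psi(s_t^i)\le B_{t^-}\sum_i\bar g_{t^-+1}(s_{t^-+1}^i)+\sum_{t^-<h<t}\sum_iW_h^i\big[\bar g_{h+1}(s_{h+1}^i)-g_h(x_h^i)\big]. \tag{7}$$

In the double sum, the indices in $R$ contribute at most $2dHB$. The other terms, ordered by $h$ and then by $i$, are martingale differences, because $W_h$ is determined before the transitions at step $h$. Each lies in an interval of length $W_h^i$, and $\sum_{h,i}(W_h^i)^2\le HBK$ by Lemma A.2. Except with probability $e^{-\Gamma}$, they sum to at most $\sqrt{HBK\Gamma}$.

**Using concentrability.** By Assumption 4.3,

$$\mathbb E^{\bar\pi}\bar g_{t^-+1}(s_{t^-+1})=\mathbb E^{\pi''}\psi(s_t,a_t)\le C\,\mathbb E^{\bar\pi}\psi(s_t,a_t).$$

Apply the two parts of Lemma A.4(b) to the trajectories outside $R$. Except with probability $2e^{-\Gamma}$,

$$\sum_i\bar g_{t^-+1}(s_{t^-+1}^i)\le2d+H\Gamma+(1+1/H)^2C\Big(\sum_i\psi(x_t^i)+H\Gamma\Big).$$

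Substitute this into (7), and use (3) and $2d\le\Gamma$. The right side of (6) is then at most

$$\sqrt{HBK\Gamma}+4HB\Gamma\le5\sqrt{HBK\Gamma}=\eta K.$$

A union bound over $t$ and all descriptions completes the proof. ∎

On the event of Lemma B.1, we have $Z_h\subseteq Z_h^*$ for every $h$. Otherwise $Z_h\cap Z_h^*$ would be a strictly smaller flat passing the test, and the loop would not have stopped.

Write $Q_h=Q_h^{\pi'}$ and $V_h=V_h^{\pi'}$, with $V_{H+1}=0$. Then $Q_h(x_h^i)=V_h(s_h^i)$ for $i\in Z_h$. Applying (4) with $f=Q_h$ gives

$$\Big|\sum_iW_h^iQ_h(x_h^i)-\sum_iW_{h-1}^iV_h(s_h^i)\Big|\le Hd\eta K.$$

Summing over $h$, we obtain

$$K|\hat v^{\pi'}-v^{\pi'}|\le H^2d\eta K+\Big|\sum_i\big[V_1(s_1^i)-v^{\pi'}\big]+\sum_{h,i}W_h^i\big[r_h^i+V_{h+1}(s_{h+1}^i)-Q_h(x_h^i)\big]\Big|.$$

The last expression is a sum of martingale differences whose squared interval lengths total at most $H^2(K+HBK)\le2H^3BK$. Except with probability $2e^{-\Gamma}$, its absolute value is at most $H\sqrt{HBK\Gamma}$. Hence

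$$|\hat v^{\pi'}-v^{\pi'}|\le6dH^2\sqrt{HB\Gamma/K}\le17\,dH^{5/2}\sqrt{C^J\Gamma/K}.$$

The total failure probability is at most $5H(3K)^{2d}e^{-\Gamma}=\delta/(2H)^j$. Proposition 5.1 and a union bound over the policies $\pi^\alpha$ finish the proof. ∎

### B.2 Proof of Theorems 6.2 and 6.4

One construction proves both theorems. Set

$$\omega=\frac1{8H},\qquad \frac1q=\Big\lfloor\frac{C}{128H}\Big\rfloor,$$

so that $q\le\omega/2$. In this subsection, $J$ and $L$ are any positive integers, and $p_0\in(0,1/2]$ is any number, such that

$$T:=L+nL(J-1)\le H-j,\qquad \rho:=p_0^L\le q^J. \tag{8}$$

Define $\kappa_{J+1}=1$ and $\kappa_b=\kappa_{b+1}/(1+\omega+\omega\kappa_{b+1})$ for $b=J,\dots,1$. Then $1\ge\kappa_b\ge(1+2\omega)^{-H}\ge3/4$.

**Time.** Steps $1,\dots,T$ are divided into *stages* of $L$ steps, and the stages are grouped into $J$ *blocks*. Block 1 has a single stage, which is numbered $n$. Every other block has stages $1,\dots,n$.

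**States and features.** Every state has one of six labels: $\mathsf M,\mathsf U,\mathsf F,\mathsf S_+,\mathsf S_-,\mathsf D$. Label $\mathsf M$ is shared by the states $(\mathsf M,x)$, $x\in[X]$, where $X$ is a large multiple of $1/q$. Each other label is a single state. The episode starts at $\mathsf M$, and at every step with label $\mathsf M$ the identity $x$ is drawn afresh, uniformly.

The actions are $\pm1$, also called *leave* and *stay*. The features are the indicators of the twelve label–action pairs. An instance is specified by a sign $\sigma\in\{\pm1\}$ and, for each step, a set of $qX$ *marked* identities.

**Transitions.** A step in block $b$ begins with a *move*. Labels other than $\mathsf M$ do not move. At $\mathsf M$, staying keeps the label $\mathsf M$, and leaving has the following outcomes.

| Identity | $\mathsf U$ | $\mathsf S_\sigma$ | $\mathsf S_{-\sigma}$ |
|---|---|---|---|
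| marked | $1-\omega\kappa_b$ | $0$ | $\omega\kappa_b$ |
| unmarked | $0$ | $(1+\kappa_b)/2$ | $(1-\kappa_b)/2$ |

If the step ends stage $\ell$ and is not step $T$, one *boundary rule* is applied after the move. A *lottery* turns the label into $\mathsf F$ with probability $\rho$ and otherwise keeps it.

| Label after the move | $\ell<n$ | $\ell=n$ |
|---|---|---|
| $\mathsf M$ or $\mathsf F$ | $\mathsf M$ | $\mathsf D$ |
| $\mathsf U$ | lottery | $\mathsf M$ |
| $\mathsf S_\pm$ | lottery | lottery |
| $\mathsf D$ | $\mathsf D$ | $\mathsf D$ |

After the move at step $T$, a sign $Y$ is produced. It equals $\sigma$ at $\mathsf U$, equals $\pm1$ at $\mathsf S_\pm$, and is uniform at the other labels.

**Rewards.** If $j=0$, the reward at step $T$ is $(1+Y)/2$. If $j\ge1$, the state at step $T+1$ is $\mathsf S_Y$, and steps $T+1,\dots,T+j$ form the *tail*. In the tail, action $a$ takes $\mathsf S_y$ to $\mathsf S_{ya}$, except that at the last tail step it pays $(1+ya)/2$. All other rewards are zero, and all transitions not yet specified lead to $\mathsf D$.

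**Policies.** The target stays with probability $p_0$ at steps up to $T$ and is uniform afterwards. The curve has $\pi_{\tau,h}(a|s)=(1+a\tau)/2$ in the tail and equals $\pi$ elsewhere. Thus $G=1$, and

$$v^{(0)}=\frac{1+\mathbb E^\pi Y}{2}\quad\text{if }j=0,\qquad v^{(j)}=\frac{j!}{2}\,\mathbb E^\pi Y\quad\text{if }j\ge1. \tag{9}$$

The behavior policy leaves with probability $1-\omega$ at marked states and with probability $\omega q(1-\omega)/(1-q)$ at unmarked states. It is uniform at all other labels.

**Lemma B.2.** Every instance satisfies Assumption 4.1, and $\sigma\,\mathbb E^\pi Y\ge1/2$.

*Proof.* First let $\pi'$ be a policy that agrees with $\pi$ throughout at least one stage of each of the blocks $2,\dots,J$. We show that $\mathbb E^{\pi'}[Y\mid s_t,a_t]$ depends only on the label and the action.

For a given stage, let $y_{\mathsf U}$, $y_\pm$ and $y_{\mathsf F}$ be the conditional means of $Y$ under $\pi'$ when the label after a move is $\mathsf U$, $\mathsf S_\pm$ and $\mathsf F$. These labels persist until the boundary, so the means do not depend on the step within the stage. We claim that each stage of block $b$ has a number $c$ such that

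$$y_\pm=c\pm\gamma,\qquad y_{\mathsf U}=c+\sigma\kappa_{b+1}\gamma,\qquad\text{where }\gamma=(1-\rho)^{\text{number of later stages}}. \tag{10}$$

Suppose that (10) holds in a stage. The definition of $\kappa_b$ gives $(1-\omega\kappa_b)\kappa_{b+1}-\omega\kappa_b=\kappa_b$. Hence leaving has the same conditional mean

$$y_{\rm out}=c+\sigma\kappa_b\gamma$$

at marked and at unmarked states. Staying also has the same mean at both, because the next identity is drawn afresh. It therefore suffices to prove (10).

Let $\varrho$ be the probability that $\pi'$ stays $L$ times in a row after entering the stage at $\mathsf M$. Then entering at $\mathsf M$ has mean

$$y_{\mathsf M}=\varrho\,y_{\mathsf F}+(1-\varrho)\,y_{\rm out}.$$

If $\pi'$ agrees with $\pi$ in this stage, then $\varrho=\rho$.

We prove (10) by backward induction over stages. It holds in the last stage with $c=0$. Consider an earlier stage $\ell$, and use hats for the quantities of the following stage. The lottery gives $y_\pm=\rho\hat y_{\mathsf F}+(1-\rho)\hat y_\pm$. The first part of (10) follows with

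$$c=\rho\hat y_{\mathsf F}+(1-\rho)\hat c,\qquad \gamma=(1-\rho)\hat\gamma.$$

If $\ell<n$, then $y_{\mathsf U}=\rho\hat y_{\mathsf F}+(1-\rho)\hat y_{\mathsf U}$, which gives the second part. In this case we also have $y_{\rm out}=\rho\hat y_{\mathsf F}+(1-\rho)\hat y_{\rm out}$ and $y_{\mathsf F}=\hat y_{\mathsf M}$. Subtracting,

$$y_{\mathsf F}-y_{\rm out}=(\hat\varrho-\rho)(\hat y_{\mathsf F}-\hat y_{\rm out}). \tag{11}$$

If $\ell=n$, then

$$y_{\mathsf U}=\hat y_{\mathsf M}=\rho\hat y_{\mathsf F}+(1-\rho)\hat y_{\rm out}+(\hat\varrho-\rho)(\hat y_{\mathsf F}-\hat y_{\rm out}).$$

Iterate (11) through the stages of block $b+1$. The last term is then a multiple of $\prod_{\ell'=1}^n(\varrho_{\ell'}-\rho)$, which is zero by the choice of $\pi'$. Since $\hat y_{\rm out}=\hat c+\sigma\kappa_{b+1}\hat\gamma$, we obtain (10).

Now let $\pi'$ differ from $\pi$ at no more than $k=n-1+j$ steps. There are two cases.

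- If $\pi'$ agrees with $\pi$ at some tail step, that step multiplies the sign by an independent uniform sign. The expected reward then does not depend on $Y$, and $Q_t^{\pi'}$ is constant for $t\le T$.
- Otherwise, $\pi'$ differs from $\pi$ at no more than $n-1$ of the first $T$ steps, so the argument above applies. The expected reward is an affine function of $Y$, so $Q_t^{\pi'}\in\mathcal F$ for $t\le T$.

For $t>T$, the function $Q_t^{\pi'}$ depends only on the label and the action by construction. Proposition 4.2 now gives Assumption 4.1.

Finally, take $\pi'=\pi$. In the first stage, $y_{\mathsf F}=0$ and $\gamma\ge1-H\rho\ge15/16$. Also $|c|\le1-\gamma$, because $|y_\pm|\le1$. Therefore

$$\sigma\,\mathbb E^\pi Y=(1-\rho)(\sigma c+\kappa_1\gamma)\ge\frac{15}{16}\Big(\frac34\cdot\frac{15}{16}-\frac1{16}\Big)>\frac12.\qquad∎$$

Averaging over the identity, the move from $\mathsf M$ under $\bar\pi$ has the probabilities

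$$\mathsf M:\ 1-(1-\omega^2)q,\qquad \mathsf U:\ (1-\omega)q(1-\omega\kappa_b),\qquad \mathsf S_+\text{ and }\mathsf S_-:\ \tfrac12\omega(1-\omega)q(1+\kappa_b)\text{ each}. \tag{12}$$

None of these depends on $\sigma$.

**Lemma B.3.** Every instance satisfies Assumption 4.3.

*Proof.* For $t\le T$, let $P_t$ and $\bar P_t$ be the laws of the label at step $t$ under an arbitrary policy and under $\bar\pi$. Under any policy, a move from $\mathsf M$ reaches $\mathsf U$ with probability at most $q(1-\omega\kappa_b)$. By (12), the ratio of move probabilities is thus at most $1/(1-\omega)$ for the outcomes $\mathsf M$ and $\mathsf U$. It is at most $\Lambda=4/(\omega q)$ for the outcomes $\mathsf S_\pm$.

One way to be at $\mathsf M$ at step $t$ is to move to $\mathsf U$ at the start of every earlier block, keep that label through all lotteries, and stay throughout the current block. This gives

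$$\bar P_t(\mathsf M)\ge q^{J-1}(1-\omega)^{3H}\ge q^{J-1}/2.$$

Label $\mathsf F$ arises only from a lottery at the start of the current stage. So for $t<T$,

$$P_t(\mathsf F)\le\rho\le q^J\le\omega\,\bar P_{t+1}(\mathsf M). \tag{13}$$

Define $A_1=1$ and $A_{t+1}=A_t/(1-\omega)+\omega$. Then $A_t\le(1+3\omega)^H<2$. We claim that $P_t\le A_t\bar P_t$ on $\{\mathsf M,\mathsf U\}$ and that $P_t\le\Lambda A_t\bar P_t$ on the other labels.

Assume this at step $t$. After the move, the ratio is at most $A_t/(1-\omega)$ on $\{\mathsf M,\mathsf U\}$ and at most $\Lambda A_t$ everywhere. The boundary rule does not depend on the policy. The only way it enters $\{\mathsf M,\mathsf U\}$ from outside is from $\mathsf F$ to $\mathsf M$, and by (13) this adds at most $\omega$ to the ratio. The claim follows by induction.

In the same way, the ratio for $Y$ is at most $2\Lambda$. At later tail steps the sign is uniform under $\bar\pi$, so the ratio is at most $2$. Given the label $\mathsf M$, the identity is uniform under every policy. Finally, $\bar\pi$ gives each action probability at least $\omega q/2$ at $\mathsf M$ and probability $1/2$ elsewhere. All state–action ratios are therefore at most

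$$\max\{4/(\omega q),\,4\Lambda\}=128H/q\le C.\qquad∎$$

**Indistinguishability.** Draw the marked sets independently and uniformly, and let $\mathbb P_\sigma$ be the resulting law of the dataset. Consider the idealized experiment in which each visit to $\mathsf M$ is marked independently with probability $q$, regardless of its identity. Draw identities in advance for all steps and trajectories, and apply Lemma A.5 at each step. This shows that $\mathbb P_\sigma$ is within $HK^2/X$ of the idealized law in total variation.

In the idealized experiment, (12) shows that the action and the outcome of each move have a law that does not depend on $\sigma$. We can therefore couple the two signs so that a trajectory differs only if its label is $\mathsf U$ after the move at step $T$. For that to happen, either some lottery produces $\mathsf F$, or the trajectory moves from $\mathsf M$ to $\mathsf U$ in every block. A block has at most $H$ steps, and each makes this move with conditional probability at most $q$. The probability of a difference is thus at most

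$$H\rho+(Hq)^J\le2(Hq)^J.$$

Since $1/(Hq)\ge C/(256H^2)$, the assumed bound on $K$ gives

$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le2K(Hq)^J+\frac{2HK^2}{X}\le\frac14+\frac{2HK^2}{X}<\frac13$$

for $X$ large enough.

By (9) and Lemma B.2, the values of $v^{(j)}$ for the two signs differ by at least $1/2$. An estimate with error below $1/4$ therefore identifies $\sigma$. The two error probabilities of any test of $\sigma$ sum to more than $2/3$. So for some sign and some choice of marked sets, the estimator has error at least $1/4$ with probability at least $1/3$.

**Choice of parameters.** For Theorem 6.2, take $J$ as in (1), $L=1$ and $p_0=q^J$. Then $T=1+n(J-1)\le H-j$, so (8) holds.

For Theorem 6.4, take $J=J'$, $L=J'\lceil\log_2C\rceil$ and $p_0=1/2$. Then $T\le nLJ'\le H-j$ and $\rho\le C^{-J'}\le q^{J'}$, so (8) holds again. ∎

## C Missing Proofs

### C.1 Proof of Proposition 4.2

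Fix $h$. Let $\zeta=(\zeta_1,\dots,\zeta_H)$ range over arrays with $\sum_a\zeta_t(a|s)=0$, and let $\Psi(\zeta)$ be the image of $Q_h^{\pi+\zeta}$ in the quotient space $\mathbb R^{\mathcal S\times\mathcal A}/\mathcal F$. The polynomial $\Psi$ is affine in each $\zeta_t$. Hence $\Psi=\sum_{I\subseteq[H]}\Psi_I$, where $\Psi_I$ is multilinear in $(\zeta_t)_{t\in I}$ and has degree $|I|$.

The softmax map is smooth, and near $\theta$ it has the smooth right inverse $\zeta\mapsto\theta+\log(1+\zeta/\pi)$. Assumption 4.1 is therefore equivalent to the vanishing of all derivatives of $\Psi$ of order at most $k$ at zero. That is, $\Psi_I=0$ whenever $|I|\le k$.

This condition implies $\Psi(\zeta)=0$ whenever at most $k$ of the $\zeta_t$ are nonzero. Conversely, suppose that $\Psi$ vanishes at all such $\zeta$ for which $\pi+\zeta$ is a policy. Since $\pi$ has full support, these include all such $\zeta$ near zero. Induction on $|I|$ gives $\Psi_I=0$ for $|I|\le k$. ∎

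### C.2 Proof of Proposition 5.1

Written as a sum over complete trajectories, the value is a multilinear form $v(\pi_1,\dots,\pi_H)$. Let $\pi_h^{(l)}$ denote the $l$th derivative of $\pi_{\tau,h}$ at $\tau=0$. The Leibniz rule gives

$$v^{(j)}=\sum_{l_1+\dots+l_H=j}\binom{j}{l_1,\dots,l_H}\,v\big(\pi_1^{(l_1)},\dots,\pi_H^{(l_H)}\big).$$

For $l\ge1$, the vector $\pi_h^{(l)}(\cdot|s)$ sums to zero, and its positive and negative parts each have mass at most $G^l/2$. Scale both parts by $2/G^l$, and add the same multiple of $\pi_h(\cdot|s)$ to each so that they become probability vectors. This writes

$$\pi_h^{(l)}=\frac{G^l}{2}(\pi_h^+-\pi_h^-)$$

for two decision rules $\pi_h^\pm$.

Each multilinear term thus expands into at most $2^j$ policy values, with total absolute coefficient $G^j$. Each of these policies differs from $\pi$ at no more than $j$ steps. The multinomial coefficients sum to $H^j$, which bounds both the number of terms and their total weight. ∎

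### C.3 Proof of Proposition 6.5

Use the labels, features, tail and curve of Appendix B.2 with $T=1$ and a uniform target. Replace the first step as follows. A hidden function $\chi:[X]\to\{\pm1\}$ takes each value on half of the identities. At $(\mathsf M,x)$, the behavior policy plays $\chi(x)$ with probability $3/4$. If the action equals $\chi(x)$, the sign $Y$ has mean $\sigma/3$. Otherwise $Y=-\sigma$. At the other labels, $Y$ is uniform.

A policy that differs from $\pi$ at no more than $k<j$ steps is uniform at some tail step. Its $Q_1$ is therefore constant, and Assumption 4.1 holds. Under $\bar\pi$, the mean of $Y$ is $\frac34\cdot\frac\sigma3-\frac\sigma4=0$, so all tail states are uniform. Together with $\bar\pi\ge1/4$ at the first step, this gives $C=4$. Under $\pi$, the mean of $Y$ is $-\sigma/3$. By (9), the two values of $v^{(j)}$ differ by at least $1/3$.

Now draw $\chi$ uniformly. In the idealized experiment of Lemma A.5, the identity, the first action and $Y$ are independent and uniform for both signs. The two laws of the dataset are therefore within $2K^2/X$ in total variation. Taking $X>6K^2$ and applying the testing argument of Appendix B.2 completes the proof. ∎
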